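\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A short proof of local frequency synchronization of a multi-converter power system from its Jacobian spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stability theorem of Jouini and Sun for a network of DC/AC converters under matching control. If the Jacobian at a steady state has a simple zero eigenvalue and its other eigenvalues have negative real part, then the circle of rotated steady states is locally asymptotically stable, and each nearby trajectory converges to one of its points. We prove this by observing that the distance to the circle is at least halved over a time interval of fixed length, and summing a geometric series. The proof uses no center manifold, nonlinear change of coordinates, Lyapunov function or earlier nonlinear stability theorem. It also gives an exponential rate.
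\end{abstract}

\section{INTRODUCTION}

In a grid supplied through power converters, a common frequency has to be established by feedback. Such a grid has no preferred phase, so rotating a steady state produces another one. The Jacobian at a steady state is therefore singular, and Lyapunov's indirect method does not apply as it stands. A further argument is needed before an eigenvalue computation certifies synchronization of the nonlinear network.

{\em Literature review}:
For converters under the matching control of \cite{arghir}, Jouini and D\"orfler \cite{jd} analyzed the linearized network and pointed to the quotient by rotations as a route to nonlinear stability. A contraction analysis on that quotient, under different hypotheses, appears in \cite{js0}. Jouini and Sun \cite[Thm.~IV.3]{js} then showed that an eigenvalue condition alone implies local asymptotic stability of the steady state set and convergence to a single steady state. Their proof rests on the reduction principle of center manifold theory \cite{carr}.

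The underlying statement about manifolds of equilibria is classical, and is called the generalized principle of linearized stability. The most direct published proof that we know of is due to Pr\"uss, Simonett and Zacher \cite[Thm.~2.1]{psz}. It avoids center manifolds by flattening the set of equilibria and estimating the resulting normal form. It also covers quasilinear parabolic equations; see \cite{mw} for a recent extension. In power systems, the usual alternative is to remove the symmetry by taking one angle as a reference, as in \cite{ml}.

The closest precedent for our argument comes from geometric analysis. To prove stability of Ricci-flat metrics under linear stability and integrability assumptions, \v{S}e\v{s}um \cite{sesum} cuts time into intervals of fixed length. On each interval she selects a new stationary reference solution that absorbs the zero modes. Iterations of this kind go back at least to Allard and Almgren \cite{aa}. We borrow this idea. The final summation resembles the textbook proof of asymptotic phase for periodic attractors \cite[Ch.~13]{hs}.

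{\em Contributions}:
We give a short, self-contained proof of \cite[Thm.~IV.3]{js}, with the same hypothesis and the full conclusion. The linearized flow turns a small perturbation into an infinitesimal rotation. After a fixed time, the nonlinear trajectory is therefore close to the correspondingly rotated steady state, and its distance to the steady state set has at least halved. Existence for all positive times, stability and convergence follow by repeating this step. The nonlinearity is only ever estimated on a bounded time interval, and no equation has to be solved for the new reference point. Our contribution is this simplification; the theorem and the idea of updating the reference point belong to the works above.

{\em Paper organization}:
Sections \ref{sec:model} and \ref{sec:set} recall the model and its symmetry. Section \ref{sec:main} contains the proof. Section \ref{sec:context} compares it with the earlier ones and shows that the method also works without symmetry.

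{\em Notation}:
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $J_f$ for the Jacobian of $f$, and $\one_n$ for the vector of $n$ ones. With $\mathbf I$ an identity matrix whose size is fixed by the context, put
\[
\mathbf J=\mathbf I\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\mathbf R(\theta)=\mathbf I\otimes\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.
\]
For $\gamma\in\mathbb T^n=(\real/2\pi\mathbb Z)^n$, the matrix $\Rot(\gamma)\in\real^{2n\times n}$ is block diagonal with blocks $[-\sin\gamma_k\;\;\cos\gamma_k]^\top$.

\section{Multi-converter model under matching control}
\label{sec:model}

The model of \cite{js} has $n$ converters joined by $m$ lines. In a $dq$ frame rotating at the nominal frequency $\omega^*$, it reads
\begin{equation}
\label{eq:model}
\begin{aligned}
\dot\gamma&=\eta\,\tilde v_{dc},\\
C_{dc}\,\dot{\tilde v}_{dc}&=-K_p\tilde v_{dc}-\tfrac{\mu}{2}\Rot(\gamma)^\top i+\mathbf u,\\
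L\,\dot i&=-Z_R\,i+\tfrac{\mu}{2}\Rot(\gamma)(\tilde v_{dc}+v_{dc}^*\one_n)-v,\\
C\,\dot v&=-Z_C\,v+i-\mathbf B\,i_\ell,\\
L_\ell\,\dot i_\ell&=-Z_\ell\,i_\ell+\mathbf B^\top v.
\end{aligned}
\end{equation}
The states are the virtual angles $\gamma\in\mathbb T^n$, the deviations $\tilde v_{dc}\in\real^n$ of the DC voltages from $v_{dc}^*$, the filter currents and voltages $i,v\in\real^{2n}$, and the line currents $i_\ell\in\real^{2m}$. The DC input $\mathbf u\in\real^n$ is constant, and $\mathbf B$ is the Kronecker product of the network's incidence matrix with the $2\times2$ identity. Further, $Z_R=R\,\mathbf I+L\omega^*\mathbf J$, $Z_C=G\,\mathbf I+C\omega^*\mathbf J$ and $Z_\ell=R_\ell\,\mathbf I+L_\ell\omega^*\mathbf J$. All scalar parameters are positive.

We collect the AC signals in $x=(i,v,i_\ell)$ and abbreviate \eqref{eq:model} as
\[
\dot z=f(z),\qquad z=(\gamma,\tilde v_{dc},x)\in\mathcal X=\mathbb T^n\times\real^{N-n},
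\]
where $N=6n+2m$. The vector field $f$ is smooth, and $\phi_t$ denotes its flow. For $z\in\mathcal X$ and $h\in\real^N$, the angles in $z+h$ are taken modulo $2\pi$. The distance
\[
d(z,z')=\min\{\norm h : z'=z+h\}
\]
makes $\mathcal X$ complete and satisfies $d(z+h,z+h')\le\norm{h-h'}$. As usual, $d(z,\mathcal K)=\inf_{s\in\mathcal K}d(z,s)$.

\section{Symmetry and the steady state set}
\label{sec:set}

\subsection{Rotational symmetry}
For $\theta\in\real$, define
\[
g_\theta z=(\gamma+\theta\one_n,\;\tilde v_{dc},\;\mathbf R(\theta)x).
\]
These maps form a group of isometries of $\mathcal X$. We have $\Rot(\gamma+\theta\one_n)=\mathbf R(\theta)\Rot(\gamma)$, and the orthogonal matrices $\mathbf R(\theta)$ commute with $Z_R$, $Z_C$, $Z_\ell$, $\mathbf B$ and $\mathbf B^\top$. Substitution in \eqref{eq:model} then shows that $g_\theta$ maps solutions to solutions:
\begin{equation}
\label{eq:symm}
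\phi_t(g_\theta z)=g_\theta\,\phi_t(z).
\end{equation}

\subsection{The circle of steady states}
Let the input $\mathbf u$ be feasible, that is, let there be a point $z^*=(\gamma^*,0,x^*)$ with $f(z^*)=0$. By \eqref{eq:symm}, the circle
\[
\Sset=\Sset(z^*)=\{g_\theta z^*:\theta\in\real\}
\]
consists of steady states. On it, all converters run at the frequency $\omega^*$. It is compact, and each $g_\theta$ maps it onto itself. Expanding $\mathbf R(\theta)$ at $\theta=0$ gives
\begin{equation}
\label{eq:tangent}
g_\theta z^*=z^*+\theta p+O(\theta^2),\qquad p=(\one_n,0,\mathbf Jx^*)\ne0.
\end{equation}
Put $A=J_f(z^*)$. Differentiating $f(g_\theta z^*)=0$ at $\theta=0$ yields $Ap=0$.

\section{Local synchronization of the converter network}
\label{sec:main}

\subsection{Preliminaries}
We use the stability notion and the hypothesis of \cite{js}.

\begin{definition}[Set stability]
A set $\mathcal K\subset\mathcal X$ is stable if, for each $\epsilon>0$, all solutions with $d(z(0),\mathcal K)$ small enough satisfy $d(z(t),\mathcal K)<\epsilon$ for all $t\ge0$. It is locally asymptotically stable if, in addition, $d(z(t),\mathcal K)\to0$ whenever $d(z(0),\mathcal K)$ is small enough.
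\end{definition}

\begin{assumption}
\label{ass}
Zero is an algebraically simple eigenvalue of $A=J_f(z^*)$, and every other eigenvalue of $A$ has negative real part.
\end{assumption}

We need two standard facts, whose proofs we include.

First, under Assumption \ref{ass} there is a vector $q\in\real^N$ with
\begin{equation}
\label{eq:limit}
\lim_{t\to\infty}e^{tA}=p\,q^\top .
\end{equation}
Indeed, $A=W\,\mathrm{diag}(0,H)\,W^{-1}$, where $H$ is Hurwitz and the first column of $W$ is $p$. Since $e^{tH}\to0$, we can take $q^\top$ to be the first row of $W^{-1}$.

Second, the linearization is accurate on bounded time intervals. For fixed $T>0$ and all small $h\in\real^N$, the solution from $z^*+h$ exists on $[0,T]$, and uniformly on this interval
\begin{equation}
\label{eq:lin}
\phi_t(z^*+h)=z^*+e^{tA}h+O(\norm h^2).
\end{equation}
To see this, let $\dot y=f(z^*+y)$ with $y(0)=h$, and choose $\kappa>0$ with $\norm{f(z^*+y)}\le\kappa\norm y$ for $\norm y\le1$. If $\norm h<e^{-\kappa T}$, Gr\"onwall's inequality shows that $y$ exists on $[0,T]$ and satisfies $\norm{y(t)}\le e^{\kappa T}\norm h<1$ there. By Taylor's theorem, the integrand in
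\[
y(t)-e^{tA}h=\int_0^te^{(t-\tau)A}\big[f(z^*+y(\tau))-Ay(\tau)\big]\,\mathrm d\tau
\]
is then $O(\norm h^2)$, which proves \eqref{eq:lin}.

\subsection{Asymptotic stability of the steady state set}
The following is \cite[Thm.~IV.3]{js}, with an exponential bound added to its statement.

\begin{theorem}[Local asymptotic stability]
\label{thm:main}
Let $\mathbf u$ be feasible, and let $z^*$ be a steady state of \eqref{eq:model} that satisfies Assumption \ref{ass}. There are $\delta,M,\lambda>0$ such that each solution starting in $\mathcal D=\{z:d(z,\Sset)<\delta\}$ exists for all $t\ge0$ and converges to a point $s\in\Sset$, with
\begin{equation}
\label{eq:main}
d(z(t),s)\le M e^{-\lambda t}\,d(z(0),\Sset),\qquad t\ge0.
\end{equation}
In particular, $\Sset$ is locally asymptotically stable.
\end{theorem}

\begin{proof}
By \eqref{eq:limit}, we can fix $T>0$ with $\norm{e^{TA}-pq^\top}\le\frac14$. We compare the solution from $z^*+h$ with the steady state obtained by rotating $z^*$ through the angle $q^\top h$. By \eqref{eq:lin} and \eqref{eq:tangent}, there are $\delta,c>0$ such that, for $\norm h<\delta$ and $0\le t\le T$,
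\begin{align*}
d\big(\phi_T(z^*+h),\,g_{q^\top h}z^*\big)&\le\norm{(e^{TA}-pq^\top)h}+O(\norm h^2)\\
&\le\tfrac12\norm h,\\
d\big(\phi_t(z^*+h),\,z^*+h\big)&\le c\norm h .
\end{align*}
Any $z\in\mathcal D$ has a nearest point $g_\theta z^*$ in $\Sset$, so that $z=g_\theta(z^*+h)$ with $\norm h=d(z,\Sset)$. As $g_\theta$ preserves distances, solutions and $\Sset$, we obtain for all $z\in\mathcal D$ and $0\le t\le T$
\begin{equation}
\label{eq:halve}
d(\phi_T(z),\Sset)\le\tfrac12\,d(z,\Sset),\quad d(\phi_t(z),z)\le c\,d(z,\Sset).
\end{equation}

Now let $z(0)\in\mathcal D$ and $d_0=d(z(0),\Sset)$. By \eqref{eq:halve}, $\phi_T$ maps $\mathcal D$ into itself. Hence the solution exists for all $t\ge0$, and the points $z_j=z(jT)$ satisfy
\[
d(z_j,\Sset)\le2^{-j}d_0,\qquad d(z(t),z_j)\le c\,2^{-j}d_0
\]
for $jT\le t\le(j+1)T$. In particular, $d(z_{j+1},z_j)\le c\,2^{-j}d_0$. Thus $z_j$ converges to a point $s$ with $d(z_j,s)\le2c\,2^{-j}d_0$, and $s\in\Sset$ because $d(z_j,\Sset)\to0$. For $jT\le t\le(j+1)T$ we conclude that
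\[
d(z(t),s)\le3c\,2^{-j}d_0\le6c\,2^{-t/T}d_0 .
\]
This is \eqref{eq:main}. Since $d(z(t),\Sset)\le d(z(t),s)$, it implies that $\Sset$ is locally asymptotically stable.
\end{proof}

\begin{remark}
Let $-\alpha$ be the largest real part of a nonzero eigenvalue of $A$. Then \eqref{eq:main} holds for every $\lambda\in(0,\alpha)$, with $\delta$ and $M$ depending on $\lambda$. Choose $T>0$ with $\norm{e^{TA}-pq^\top}\le\frac12e^{-\lambda T}$, and repeat the proof with the ratio $e^{-\lambda T}$ in place of $\frac12$.
\end{remark}

\begin{remark}
The proof is unchanged if the angles range over $\real^n$. The set $\Sset$ is then closed in $\real^N$, so nearest points still exist.
\end{remark}

\section{The proof in context}
\label{sec:context}

\subsection{Comparison with earlier arguments}
The proof in \cite{js} passes to modal coordinates, identifies $\Sset$ locally with a center manifold, applies the reduction principle and covers $\Sset$ by finitely many neighborhoods. Its analytic core is the exponential tracking of nearby solutions by solutions on the center manifold, which is quoted from the literature. Section \ref{sec:main} derives the required tracking from \eqref{eq:halve}.

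The proof in \cite{psz} is designed for a much wider class of equations, so we consider only the steps that remain in finite dimension. It writes the equilibria as a graph by the inverse function theorem, flattens this graph, and bounds the two nonlinear terms of the transformed system. It then proves an exponentially weighted estimate up to an exit time, integrates the center variable, and rules out a finite exit time. Our proof has no graph, transformed system, weighted estimate or exit time. The distance to $\Sset$ is bounded by the distance to {\em any} steady state, so the explicit choice $g_{q^\top h}z^*$ is enough.

A proof by a reference angle has to introduce co-rotating variables, derive the reduced vector field and check that its Jacobian is Hurwitz. It then invokes Lyapunov's indirect method, transfers the estimate back and integrates the eliminated angle. By comparison, if $\Sset$ is a single point and $pq^\top$ is replaced by zero, Section \ref{sec:main} becomes a standard proof of Lyapunov's indirect method itself. The zero eigenvalue adds to that proof only the expansion \eqref{eq:tangent}, a rotation to the nearest point and a geometric series.

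\subsection{Steady state sets without symmetry}
The saving over \cite{psz} does not depend on the symmetry. To show this, we reprove the finite-dimensional case of \cite[Thm.~2.1]{psz} by the same method. This is not needed for Theorem \ref{thm:main}. In place of \eqref{eq:lin}, we use that the flow of a $C^1$ vector field is $C^1$ in $(t,z)$ on its open domain, with $J_{\phi_t}(z^*)=e^{tJ_f(z^*)}$ at an equilibrium $z^*$ \cite[Ch.~V]{hartman}.

\begin{proposition}
Let $f$ be a $C^1$ vector field near $z^*\in\real^N$, and let $\sigma$ be a $C^1$ map from a neighborhood of $0\in\real^l$ to $\real^N$ with $\sigma(0)=z^*$ and $f\circ\sigma=0$. Suppose that zero is a semisimple eigenvalue of $A=J_f(z^*)$, that $\ker A$ is the range of $J_\sigma(0)$, and that all other eigenvalues have negative real part. Then $z^*$ is stable, and each solution starting close enough to $z^*$ converges exponentially to a point in the image of $\sigma$.
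\end{proposition}

\begin{proof}
Here $e^{tA}$ tends to a projection onto $\ker A$, which we can write as $J_\sigma(0)Q$ with $Q\in\real^{l\times N}$. Fix $T>0$ with $\norm{e^{TA}-J_\sigma(0)Q}\le\frac14$, and put
\[
F(\theta,h)=\phi_T(\sigma(\theta)+h)-\sigma(\theta+Qh).
\]
This map is $C^1$ near $(0,0)$, with $F(\theta,0)=0$ and $\norm{\partial_hF(0,0)}\le\frac14$. The mean value inequality gives $\rho,c>0$ such that
\[
\norm{F(\theta,h)}\le\tfrac12\norm h,\quad\norm{\phi_t(\sigma(\theta)+h)-\sigma(\theta)}\le c\norm h
\]
for $\norm\theta,\norm h\le\rho$ and $0\le t\le T$, and such that $\sigma$ is Lipschitz on $\norm\theta\le\rho$.

Let $h_0=z(0)-z^*$ satisfy $(1+2\norm Q)\norm{h_0}\le\rho$. Set $\theta_0=0$, $\theta_{j+1}=\theta_j+Qh_j$ and $h_{j+1}=F(\theta_j,h_j)$. By induction, $z(jT)=\sigma(\theta_j)+h_j$ and
\[
\norm{h_j}\le2^{-j}\norm{h_0},\quad\norm{\theta_j}\le2(1-2^{-j})\norm Q\norm{h_0}\le\rho .
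\]
Thus $\theta_j$ has a limit $\theta_\infty$, with $\norm{\theta_j-\theta_\infty}\le2^{1-j}\norm Q\norm{h_0}$. For $jT\le t\le(j+1)T$ we have $\norm{z(t)-\sigma(\theta_j)}\le c\,2^{-j}\norm{h_0}$. It follows that $\norm{z(t)-z^*}=O(\norm{h_0})$ and $\norm{z(t)-\sigma(\theta_\infty)}=O(2^{-t/T}\norm{h_0})$, uniformly in $t\ge0$.
\end{proof}

\section{CONCLUSIONS}
Under the eigenvalue condition of Jouini and Sun, local synchronization of the multi-converter system follows from one comparison between the nonlinear and linearized flows over a fixed time interval. The proof uses only the smoothness and rotational symmetry of the model. As in the original theorem, the eigenvalue condition is a hypothesis. Its verification from circuit parameters, studied in \cite[Sec.~V]{js}, is a separate linear problem that we have not addressed.

\end{document}
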